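# THE PRICE OF THE WORST CASE IN PREDICTION UNDER LOG LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the minimax regret $R_n$ of a family of product distributions on arbitrary sequences with its minimax risk $r_n$ on random sequences. We bound $R_n$ above and below by the risks at larger sample sizes, with best possible constants. If $r_n\sim cn^\gamma$ with $0<\gamma<1/2$, then, under an entropy condition, the possible limits of $R_n/r_n$ are exactly the numbers between $(1-2\gamma)^{1-2\gamma}/(1-\gamma)^{2-2\gamma}$ and $1/(1-2\gamma)$. All of them exceed one. We also find the leading constant of the regret for Lipschitz densities. For the class of all 1-Lipschitz densities on the unit interval, $R_n\sim(n/2)^{1/3}$.

**1. Introduction.** A learner who assigns probabilities to $n$ observations can be compared with a family of product distributions in two ways. If the data are drawn from an unknown member of the family, the least attainable expected extra loss is the minimax risk $r_n$. If the data are arbitrary and the comparison is with the member that fits them best, it is the minimax regret $R_n\ge r_n$.

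For regular $d$-dimensional families both quantities are $\frac d2\log n+O(1)$, so their ratio tends to one [2, 3, 4]. Opper and Haussler [1] bounded $R_n$ by an entropy integral and deduced that $R_n$ and $r_n$ grow with the same exponent for Hölder classes of densities. They asked how generally the worst sequence is about as cheap as a random one.

Their bound has since been extended to other experts and other metrics [5, 6, 7]. For Gaussian location families, Mourtada [8] characterized both regret and risk up to universal factors. These results leave unspecified constants or logarithms, so they do not say whether the worst case of a nonparametric family costs one percent more or a hundred times more. As far as we know, even for Lipschitz densities only the order $n^{1/3}$ was available.

We answer the question at the level of constants. Apart from error terms given in Theorems 1 and 2,

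$$x(2-x)\,r_{n/x^2}\ \le\ R_n\ \le\ \int_0^1 r_{n/u^2}\,du\qquad(0<x\le1).$$

Theorem 3 shows that both sides are attained and determines the range of the ratio $R_n/r_n$. When the risk grows like $n^{1/3}$, this range is the interval from $3\cdot2^{-4/3}=1.19\ldots$ to $3$. Theorem 4 gives the leading constant of $R_n$ for the Lipschitz example of [1].

We first prove the two inequalities without error terms for Gaussian families. The closest earlier work on this step is [8] and Zadik's [9], which relates Gaussian suprema to Bayesian estimation at all noise levels, up to constant factors. We then transfer the inequalities to product families. Root densities play the role they have in asymptotic equivalence [10], but that theory does not control our unbounded functionals. We use instead an interpolation of nested soft maxima, a device familiar from spin glasses [11]. The extremal families are built from random energy models [12]. The Lipschitz calculation extends a formula of Kabluchko and Zaporozhets [13].

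**2. Notation.** Let $\nu$ be a $\sigma$-finite measure on a space $Y$. Let $p_\theta$, $\theta\in\Theta$, be positive densities of infinitely many distinct distributions, and write $p_\theta(y^n)=\prod_{i\le n}p_\theta(y_i)$. As in [1], put

$$D_\infty(\theta,\theta')=\sup_y|\log p_\theta(y)-\log p_{\theta'}(y)|.$$

Let $\mathcal K(\epsilon)$ be the logarithm of the least number of sets of $D_\infty$-diameter at most $\epsilon$ that partition $\Theta$. *We assume throughout that $\mathcal K(\epsilon)<\infty$ for every $\epsilon>0$.* Suprema over $\Theta$ can therefore be taken over a countable subset. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

**3. Two sequential prediction games.** A strategy is a density $q$ on $Y^n$, whose conditionals are the successive predictions. Against arbitrary sequences, the value of the game is [14]

$$R_n=\inf_q\sup_{y^n,\theta}\log\frac{p_\theta(y^n)}{q(y^n)}=\log\int\sup_\theta p_\theta(y^n)\,d\nu^n .$$

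Against random sequences it is [15]

$$r_n=\inf_q\sup_\theta\ \mathbb E_\theta\log\frac{p_\theta(y^n)}{q(y^n)}=\sup_\pi I(\theta;y^n),$$

where $\pi$ ranges over finitely supported priors. Since $\Theta$ is infinite, $r_n\to\infty$. For real $t$ we write $r_t=r_{\lfloor t\rfloor}$.

Both games have Gaussian counterparts. Let $S$ be a subset of a Hilbert space with white noise $Z$. Put $I_\pi(t)=I(\theta;\sqrt t\,\theta+Z)$ for $\theta$ drawn from $\pi$, and

$$C_S(t)=\sup_\pi I_\pi(t),\qquad G_S(t)=\sup_{S'\subset S\text{ finite}}\log\mathbb E\exp\max_{\theta\in S'}\Big\{\sqrt t\langle\theta,Z\rangle-\frac t2\|\theta\|^2\Big\}.$$

We use three facts. The first two are standard, and the third is Theorem 4.1 of [8].

* **(F1)** $C$ and $G$ are translation invariant, increase with $S$, and add over orthogonal products. For a segment they are $O(\log t)$. For a union of $N$ sets, each exceeds its largest value on one of the sets by at most $\log N$. The same union bound holds for $R_n$ and $r_n$.
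* **(F2)** $I_\pi$ is nondecreasing and concave, with $I_\pi(0)=0$. Orthogonal projections do not increase $C$. If $N$ balls of radius $\epsilon$ cover $S$, then $C_S(t)\le\log N+t\epsilon^2/2$.
* **(F3)** If $S'$ is the image of $S$ under a 1-Lipschitz map, then $G_{S'}\le G_S$.

The set attached to our family is $T=\{2\sqrt{p_\theta}:\theta\in\Theta\}\subset L^2(\nu)$. Distances in $T$ are at most $D_\infty$, because $2|\sqrt a-\sqrt b|\le\frac12(\sqrt a+\sqrt b)|\log(a/b)|$.

**4. Upper Bound on the Minimax Regret.** Define

$$E_n=\inf_{0<\delta\le1}\Big\{n\delta+\int_\delta^1\mathcal K(\epsilon)\,d\epsilon\Big\}.$$

THEOREM 1. *For every $\eta>0$ there is a constant $A=A(\eta,\Theta)$ such that for all $n\ge1$,*

$$R_n\le(1+\eta)\int_0^1r_{n/x^2}\,dx+A(1+E_n).$$

If $\mathcal K(\epsilon)=O(\epsilon^{-\alpha})$, then $E_n$ is $O(1)$, $O(\log n)$ or $O(n^{1-1/\alpha})$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For $0<\alpha<2$ this is of smaller order than the bound $n^{\alpha/(2+\alpha)}$ of [1].

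Some remainder is necessary. For each $k$, take the densities on $[0,1]$ proportional to $\exp(\mathbf 1_B/\log(k+2))$, where $B$ is a union of $k$ dyadic intervals of length $2^{-k}$. Any $n$ points lie in such a set with $k=n$, so $R_n\ge n/\log(n+2)-O(1)$. Yet $r_n=O(\log^2n)$, since all but $e^{O(\log^2n)}$ of these densities have divergence $O(1/n)$ from the uniform one.

We prove the theorem through three lemmas, beginning with the Gaussian case.

LEMMA 1. *For every $S$ and $t>0$, $\ G_S(t)\le\int_0^1C_S(t/x^2)\,dx$.*

Proof: We may assume that $t=1$ and that $S\subset\mathbb R^d$ is finite. Let $V$ have density $e^{-G_S(1)}\max_{\theta\in S}\varphi(v-\theta)$, where $\varphi$ is the standard normal density. Let $X$ be the point of $S$ nearest to $V$, and let $\pi$ be its law. With $h$ denoting differential entropy,

$$G_S(1)=h(V)-\frac d2\log2\pi-\frac12\mathbb E\|V-X\|^2.\tag{1}$$

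Let $\mu_u$ be the law of $X+\sqrt uZ$, with $Z$ independent of $X$. We use the evolution variational inequality for the heat flow [16, Chapter 11]. It states that for each law $\sigma$ with finite entropy and second moment, the squared Wasserstein distance $W_2^2(\mu_u,\sigma)$ is continuous for $u\ge0$, locally absolutely continuous for $u>0$, and satisfies

$$\frac d{du}W_2^2(\mu_u,\sigma)\le h(\mu_u)-h(\sigma)\quad\text{for almost every }u.$$

Let $\Gamma(u)$ be the largest expected inner product under a coupling of $\mu_u$ with the law of $V$. If $\sigma$ is the law of $cV$, $c>0$, then

$$W_2^2(\mu_u,\sigma)=\mathbb E\|X\|^2+ud+c^2\mathbb E\|V\|^2-2c\Gamma(u).$$

Also $h(\mu_u)=I_\pi(1/u)+\frac d2\log(2\pi eu)$. Hence, for almost every $u$,

$$d-2c\Gamma'(u)\le I_\pi(1/u)+\frac d2\log\frac{2\pi eu}{c^2}-h(V)$$

for all rational $c>0$, and therefore for all $c>0$. Choosing $u=x^2$ and $c=x$ gives

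$$\frac d{dx}\Gamma(x^2)\ge\frac d2+h(V)-\frac d2\log2\pi-I_\pi(1/x^2).$$

Integrate over $0<x<1$. We have $\Gamma(0)\ge\mathbb E\langle X,V\rangle$ and $2\Gamma(1)\le\mathbb E\|X\|^2+d+\mathbb E\|V\|^2$, so the integral of the left side is at most $\frac d2+\frac12\mathbb E\|V-X\|^2$. Now (1) gives $G_S(1)\le\int_0^1I_\pi(1/x^2)\,dx$. □

To pass to product distributions, take a finite $\Theta'\subset\Theta$, with image $T'\subset T$, and fix $\theta_0\in\Theta'$. Let $N(t)$ be a Poisson process of rate one, let $y_1,y_2,\ldots$ be drawn from $p_{\theta_0}$, and let $W_t$ be a cylindrical Brownian motion on $L^2(\nu)$, all independent. With $e_\theta=2\sqrt{p_\theta}-2\sqrt{p_{\theta_0}}$, define random vectors in $\mathbb R^{\Theta'}$ by

$$L^P_t(\theta)=\sum_{i\le N(t)}\log\frac{p_\theta(y_i)}{p_{\theta_0}(y_i)},\qquad L^G_t(\theta)=\langle e_\theta,W_t\rangle-\frac t2\|e_\theta\|^2 .$$

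Then $\mathbb E e^{\max L^P_t}=\mathbb Ee^{R_{N(t)}(\Theta')}$ and $\mathbb Ee^{\max L_t^G}=e^{G_{T'}(t)}$. In either experiment, the mutual information under a prior $\pi$ is the expectation of

$$H_\pi(z)=\sum_\theta\pi_\theta e^{z_\theta}\log\frac{e^{z_\theta}}{\sum_{\theta'}\pi_{\theta'}e^{z_{\theta'}}}$$

at the corresponding vector.

Next we smooth the maximum. Let $\Pi_0=\{\Theta'\},\Pi_1,\ldots,\Pi_J$ be nested partitions ending in singletons, such that the cells of $\Pi_j$ have diameter at most $\delta_j=2^{-j}\delta_0$. Given $\kappa>0$, put $\beta_j=\kappa/\delta_{j-1}$. Define $\Phi_{\{\theta\}}(z)=z_\theta$ at level $J$, and

$$\Phi_B=\frac1{\beta_j}\log\sum_{B'\in\Pi_j,\,B'\subset B}e^{\beta_j\Phi_{B'}}\qquad(B\in\Pi_{j-1}).$$

Write $\Phi$ for the function at level $0$.

LEMMA 2. *For every $\eta\in(0,1)$ there is $\kappa\in(0,1)$, depending only on $\eta$, with the following property. If $\delta_0\le\kappa/2$ and $H$ is $e^\Phi$ or $H_\pi$, then for all $z$ and $t$,*

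$$\mathbb EH(z+L^G_{(1-\eta)t})\le\mathbb EH(z+L^P_t)\le\mathbb EH(z+L^G_{(1+\eta)t}).$$

The proof is in the appendix.

Given $\eta$, fix this $\kappa$ and choose $\delta_0\le\eta\kappa/2$ so small that $(1-\eta)(e^{\eta+\delta_0}-1)\le\eta$. Partition $\Theta$ into $e^{\mathcal K(\delta_0)}$ sets of diameter at most $\delta_0$, which we call *pieces*. For a finite subset $\Theta'$ of a piece,

$$\tfrac12\,\mathbb Ee^{\max L^P_{(1-\eta)n}}\le e^{R_n(\Theta')}\le2\,\mathbb Ee^{\max L^P_n}.\tag{2}$$

The right inequality holds because $R_m$ is nondecreasing and $\Pr(N(n)\ge n)\ge\frac12$. For the left one, use $0\le R_m(\Theta')\le m\delta_0$ and, with $N=N((1-\eta)n)$,

$$\mathbb E[e^{\delta_0N};N>n]\le e^{-\eta n}\,\mathbb Ee^{(\eta+\delta_0)N}\le1 .$$

LEMMA 3. *$r_t\sim C_T(t)$ as $t\to\infty$.*

Proof: Let $\pi$ be a finitely supported prior on a piece. The sequence $i(m)=I(\theta;y^m)$ is nondecreasing and concave, with $i(0)=0$. Hence $|i(m)-i(n)|\le i(n)|m-n|/n$, and $|\mathbb E\,i(N(n))-i(n)|\le i(n)/\sqrt n$. Lemma 2 with $J=1$, together with (F2), gives

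$$(1-\eta)I_\pi(n)\le\mathbb E\,i(N(n))\le(1+\eta)I_\pi(n).$$

Maximize over priors and pieces. By (F1), restricting the prior to one piece loses at most the constant $\mathcal K(\delta_0)$, while $r_n\to\infty$. As $\eta$ is arbitrary, the claim follows for integer $t$, and then for real $t$ by (F2). □

Proof of Theorem 1: Fix a piece and $\delta\in(0,1]$. Let $J\ge0$ be least with $\delta_J<4\delta$. Refine the piece successively by minimal partitions of diameters $\delta_1,\ldots,\delta_J$, and let $\Theta'$ contain one point of each final cell. At step $j$ a cell splits into at most $e^{\mathcal K(\delta_j)}$ cells, so

$$0\le\Phi(z)-\max z\le\sum_{j=1}^J\frac{\mathcal K(\delta_j)}{\beta_j}\le\frac4\kappa\int_\delta^1\mathcal K(\epsilon)\,d\epsilon.\tag{3}$$

Replacing the piece by $\Theta'$ lowers its regret by at most $4n\delta$. Combining (2), (3), Lemma 2 and (F1), and optimizing over $\delta$, we obtain

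$$R_n\le G_T((1+\eta)n)+\mathcal K(\delta_0)+\log2+\frac4\kappa E_n.\tag{4}$$

By Lemma 1, (F2) and Lemma 3, the first term is at most $(1+\eta)^2\int_0^1r_{n/x^2}dx$ plus a constant. Since $\eta$ is arbitrary, this proves the theorem. □

**5. Lower Bound.** The lower bound needs no condition on the growth of $\mathcal K$.

THEOREM 2. *For every $x\in(0,1]$,*

$$\liminf_{n\to\infty}\frac{R_n}{r_{n/x^2}}\ge x(2-x).$$

The idea is that nature draws $\theta$ from a prior and magnifies its deviation from the current posterior mean by the factor $1/x$. Then $n$ observations reveal as much as $n/x^2$ ordinary ones. The expert $\theta$ fits these data less well, but this costs nature only a fraction $(1-x)^2$ of the information revealed.

LEMMA 4. *Let $\pi$ be finitely supported in $\mathbb R^d$, let $\beta>0$, and put*

$$F(v)=\frac1\beta\log\sum_\theta\pi_\theta\exp\Big(\beta\big\{\sqrt t\langle\theta,v\rangle-\tfrac t2\|\theta\|^2\big\}\Big).$$

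*Then $\log\mathbb Ee^{F(Z)}\ge(x(2-x)-1/\beta)\,I_\pi(t/x^2)$ for $0<x\le1$. In particular, $G_S(t)\ge x(2-x)\,C_S(t/x^2)$.*

Proof: By scaling take $t=1$, and write $I=I_\pi(1/x^2)$. Observe $\xi_s=s\theta/x+B_s$ for $0\le s\le1$, where $B$ is a Brownian motion independent of $\theta\sim\pi$. Let $m_s$ be the posterior mean at time $s$. By Duncan's formula [17],

$$M:=\int_0^1\mathbb E\|\theta-m_s\|^2ds=2x^2I .$$

The innovation $\tilde B_s=\xi_s-x^{-1}\int_0^sm_u\,du$ is a Brownian motion for the filtration of $\xi$. Put

$$V=\tilde B_1+\int_0^1m_s\,ds=\theta+B_1+\Big(\frac1x-1\Big)\int_0^1(\theta-m_s)\,ds .$$

As in [18], the first expression and Girsanov's theorem bound the divergence of $V$ from $Z$:

$$\mathrm{KL}(V\|Z)\le\frac12\int_0^1\mathbb E\|m_s\|^2ds=\frac12\big(\mathbb E\|\theta\|^2-M\big).$$

The second expression gives $\mathbb E\langle\theta,V\rangle=\mathbb E\|\theta\|^2+(1/x-1)M$. Moreover $I(\theta;V)\le I$, since $V$ is a function of $\xi$. Applying the Gibbs variational inequality twice,

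$$\begin{aligned}\log\mathbb Ee^{F(Z)}&\ge\mathbb EF(V)-\mathrm{KL}(V\|Z)\\&\ge\mathbb E\big[\langle\theta,V\rangle-\tfrac12\|\theta\|^2\big]-\frac I\beta-\mathrm{KL}(V\|Z)\ \ge\ \Big(\frac1x-\frac12\Big)M-\frac I\beta .\end{aligned}$$

This is the first claim. For the second, bound $F$ by the maximum over $\theta$ and let $\beta\to\infty$. □

Proof of Theorem 2: Take $\eta<x(2-x)$ and a prior $\pi$ with finite support $\Theta'$ in one piece. Apply Lemma 2 with $J=1$ and $z_\theta=\beta_1^{-1}\log\pi_\theta$. Here $\beta_1\ge1/\eta$, and $\Phi(z+\ell)\le\max\ell$ for every vector $\ell$. Thus (2) and Lemma 4 give

$$R_n+\log2\ge\log\mathbb E\exp\Phi\big(z+L^G_{(1-\eta)^2n}\big)\ge(x(2-x)-\eta)(1-\eta)^2I_\pi(n/x^2).$$

The supremum of the last factor over priors and pieces is at least $C_T(n/x^2)-\mathcal K(\delta_0)$. Apply Lemma 3 and let $\eta\to0$. □

**6. The Price of the Worst Case.** For $0<\gamma<1/2$ put

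$$\rho_-=\max_{0<x\le1}x^{1-2\gamma}(2-x)=\frac{(1-2\gamma)^{1-2\gamma}}{(1-\gamma)^{2-2\gamma}}>1,\qquad\rho_+=\int_0^1x^{-2\gamma}dx=\frac1{1-2\gamma}.$$

THEOREM 3. *(a) If $\mathcal K(\epsilon)=o(\epsilon^{-1/(1-\gamma)})$, then*

$$\rho_-\limsup\frac{r_n}{n^\gamma}\le\limsup\frac{R_n}{n^\gamma}\le\rho_+\limsup\frac{r_n}{n^\gamma}.$$

*If in addition $r_n\sim cn^\gamma$ with $c>0$, then every limit point of $R_n/r_n$ lies in $[\rho_-,\rho_+]$.*

*(b) For every $\rho\in[\rho_-,\rho_+]$ there is a family of densities, uniformly bounded away from zero and infinity, with $\mathcal K(\epsilon)=O(\epsilon^{-2\gamma/(1-\gamma)})$, $r_n\sim cn^\gamma$ for some $c>0$, and $R_n/r_n\to\rho$.*

The entropy condition in (a) covers the whole polynomial range treated in [1]. There $\mathcal K(\epsilon)=O(\epsilon^{-\alpha})$ with $\alpha<2$ and $\gamma=\alpha/(2+\alpha)$, so that $1/(1-\gamma)=1+\alpha/2>\alpha$. If instead $r_n\sim cn^\gamma$ with $\gamma>1/2$, then Theorem 2 gives $R_n/r_n\to\infty$.

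Part (a) follows at once from Theorems 1 and 2. Indeed, taking $\delta$ to be an arbitrarily small multiple of $n^{\gamma-1}$ shows that $E_n=o(n^\gamma)$.

For (b) we need to discard small sets. Suppose that the sets $D_t$ have radius $O(t^{-1/2})$, and that $C_{D_t}(u)=O(u^\gamma)$ uniformly in $t$ and $u\ge1$. By Lemma 1, (F2) and dominated convergence,

$$C_{D_t}(t)=O(1),\qquad G_{D_t}(t)\le\text{const}\int_0^1\min\{x^{-2},t^\gamma x^{-2\gamma}\}\,dx=o(t^\gamma).\tag{5}$$

LEMMA 5. *Let $\mathcal K(\epsilon)=O(\epsilon^{-\alpha})$ with $0<\alpha<2$, and let $\gamma=\alpha/(2+\alpha)$. If $G_T(t)\sim at^\gamma$ with $a>0$, then $R_n\sim an^\gamma$.*

Proof: The upper bound is (4). For the lower bound, take a piece with image $T_1\subset T$, and construct $\Theta'$ as for (3) with $\delta=n^{-1/2}$. Since $\alpha<2$, the right side of (3) is $o(n^\gamma)$. By (2) and Lemma 2,

$$R_n\ge G_{T'}((1-\eta)^2n)-o(n^\gamma).$$

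Let $D$ be the set of differences between points of $T_1$ and their representatives in $T'$. Since $\|v+w\|^2\le\|v\|^2/(1-\eta)+\|w\|^2/\eta$, facts (F1) and (F3) give

$$G_{T_1}((1-\eta)^3n)\le G_{T'}((1-\eta)^2n)+G_D(n/\eta).$$

The set $D$ has radius at most $4\delta$. As $\log|T'|=O(\delta^{-\alpha})$, it is covered by $e^{O(\epsilon^{-\alpha})}$ balls of radius $\epsilon$ for every $\epsilon$, uniformly in $n$. So $C_D(u)=O(u^\gamma)$ by (F2), and (5) gives $G_D(n/\eta)=o(n^\gamma)$. Maximize over pieces and let $\eta\to0$. □

Proof of Theorem 3(b): Let $S(k,\tau)$ consist of $\lfloor e^k\rfloor$ orthogonal vectors of squared norm $2k/\tau$. By (F2), $C_{S(k,\tau)}(t)\le k\min\{1,t/\tau\}$.

At $t=(1+\eta)\tau$, the coordinate carrying the signal has mean $\sqrt{2(1+\eta)k}$. It exceeds all the others with probability tending to one as $k\to\infty$. Fano's inequality and concavity therefore show that the bound is attained up to a factor $1-o(1)$, uniformly in $t$. Put

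$$\psi(s)=\int_0^1\min\{1,s/x^2\}\,dx=\begin{cases}2\sqrt s-s,&s\le1,\\1,&s\ge1.\end{cases}$$

The bounds of Lemmas 1 and 4 now agree, on taking $x^2=\min\{1,t/\tau\}$ in the latter. Uniformly in $t$ and $\tau$, as $k\to\infty$,

$$C_{S(k,\tau)}(t)=(1-o(1))\,k\min\{1,t/\tau\},\qquad G_{S(k,\tau)}(t)=(1-o(1))\,k\,\psi(t/\tau),\tag{6}$$

where the $o(1)$ terms are nonnegative.

*The lower endpoint.* Let $U=\bigcup_kS(k,k^{1/\gamma})$. The part with $k>t$ has radius $O(t^{-1/2})$, so (F1), (F2) and (6) give $C_U(t)\sim t^\gamma$. Then (5) applies to that part, and

$$G_U(t)\le\max_kk\,\psi(tk^{-1/\gamma})+o(t^\gamma)\le(\rho_-+o(1))t^\gamma .$$

With Lemma 4, $G_U(t)\sim\rho_-t^\gamma$.

*The upper endpoint.* Let $V$ be the orthogonal product of the sets $S(k,k^{2/\gamma})$, $k\ge1$. Capacities add over independent channels, so

$$C_V(t)\sim\sum_kk\min\{1,tk^{-2/\gamma}\}\sim c_0t^\gamma,\qquad c_0=\int_0^\infty u\min\{1,u^{-2/\gamma}\}\,du .$$

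By (F1), (6) and the integral defining $\psi$,

$$G_V(t)\ge(1-o(1))\sum_kk\,\psi(tk^{-2/\gamma})\sim\rho_+c_0t^\gamma.$$

Lemma 1 gives the matching upper bound.

*Realization by densities.* Let $\nu$ be the joint law of a uniform point of $[0,1]$ and countably many independent random signs. Assign a separate sign $\sigma$ to each vector of each set $S(k,\tau)$ used above. In $U$, represent the vectors of the $k$th set by the functions $(2k^{1-1/\gamma})^{1/2}\sigma$. In $V$, represent them by $(2k^{1-2/\gamma}/|A_k|)^{1/2}\mathbf 1_{A_k}\sigma$, where for each $i$ the intervals $A_k$, $2^i\le k<2^{i+1}$, divide $[0,1]$ into equal parts.

The sets of index at least $k$ contribute $O(k^{(1-1/\gamma)/2})$ in supremum norm to $U$, and $O(k^{1-1/\gamma})$ to $V$. The earlier sets offer $e^{O(k)}$ and $e^{O(k^2)}$ choices respectively. Hence both $U$ and $V$ have supremum norm entropy $O(\epsilon^{-2\gamma/(1-\gamma)})$.

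Choose $a,b\ge0$, not both zero, so small that $|f|\le\frac12$ for all $f\in aU+bV$. These functions have mean zero, so

$$2\sqrt{p_f}=\sqrt{4-\|f\|^2}+f$$

defines a family of densities with the required bounds and entropy. Its set $T$ projects onto $aU+bV$ and lies in the product of that set with a segment. By (F1)–(F3) and Lemmas 3 and 5,

$$r_n\sim(a^{2\gamma}+c_0b^{2\gamma})n^\gamma,\qquad R_n\sim(\rho_-a^{2\gamma}+\rho_+c_0b^{2\gamma})n^\gamma .$$

Varying $a$ and $b$ gives every ratio in $[\rho_-,\rho_+]$. □

The same bounds say when the worst case is asymptotically free.

COROLLARY 1. *If $R_n\sim r_n$, then $r_{2n}\sim r_n$. The converse holds if $\int_0^1\mathcal K(\epsilon)\,d\epsilon<\infty$.*

Proof: If $R_n\sim r_n$, Theorem 2 and Lemma 3 give $\limsup C_T(t/x^2)/C_T(t)\le1/(1-(1-x)^2)$. Take $x=2^{-1/(2k)}$, multiply $k$ such ratios, and let $k\to\infty$. Conversely, if $r_{2n}\sim r_n$, then $r_{n/x^2}/r_n$ tends to one and is at most $2x^{-1/2}$ for all $x$ once $n$ is large. Apply Theorem 1 and dominated convergence. □

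**7. Example: Lipschitz Densities.** Fix $L>0$ and $0<\underline c<1<\overline c<\infty$. Let $\Theta$ consist of the $L$-Lipschitz densities on $[0,1]$ with values in $[\underline c,\overline c]$. For $|m|\le1$ define

$$\omega(m)=\inf_{0<x<1}\frac{(1+m)x^2+(1-m)(1-x)^2}{\big(2x^2(1-x)^2\big)^{1/3}} .$$

As a nonnegative infimum of affine functions, $\omega$ is concave and continuous on $[-1,1]$. Also $\omega(0)=1$.

THEOREM 4. *For this family,*

$$R_n\sim\Big(\frac{L^2n}2\Big)^{1/3}\sup_{p\in\Theta}\mathcal F(p),\qquad\mathcal F(p)=\int_0^1p(y)^{-1/3}\,\omega\big(p'(y)/L\big)\,dy .$$

*If $L\le3/2$, the supremum equals one. For every $L$, $\ \liminf R_n/r_n\ge3\cdot2^{-4/3}$.*

Every $L$-Lipschitz density satisfies $|p-1|\le L/2$. Thus for $L\le3/2$ the class of *all* $L$-Lipschitz densities has $R_n\sim(L^2n/2)^{1/3}$.

The local calculation is the following lemma, proved in the appendix. Let $\Lambda_s(I)\subset L^2[0,s]$ be the set of 1-Lipschitz functions with $f(0)=0$ and $f(s)/s\in I$.

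LEMMA 6. *For each closed interval $I\subset[-1,1]$ of positive length, $\ G_{\Lambda_s(I)}(2)/s\to\max_I\omega$ as $s\to\infty$.*

The case $I=[-1,1]$ follows from the intrinsic volumes computed in [13]. The dependence on the slope is what we need to add.

Proof of Theorem 4: Here $\mathcal K(\epsilon)=O(1/\epsilon)$ [19]. By Lemma 5 it suffices to find the limit of $G_T(t)/a_t$, where $a_t=(L^2t/2)^{1/3}$.

Divide $[0,1]$ into $k$ equal intervals $Y_i$. Let $B_i(m)$ be the set of $L$-Lipschitz functions on $Y_i$ that have mean zero and mean slope within $L/k$ of $Lm$. Consider also the same set with "mean zero" replaced by "zero at the left endpoint". It projects onto $B_i(m)$ and lies in the product of $B_i(m)$ with a segment. The two sets therefore have the same $G$ up to $O(\log t)$. Rescaling $Y_i$ to length $s=a_{t/c}/k$, Lemma 6 gives, for each $c>0$,

$$\lim_{t\to\infty}\frac{G_{B_i(m)}(t/c)}{a_t}=\frac{c^{-1/3}}k\max_{|m'-m|\le1/k,\ |m'|\le1}\omega(m').\tag{7}$$

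For $p\in\Theta$, let $p_i=p(i/k)$, let $Lm_i$ be the mean slope on $Y_i$, and put $\mathcal F_k(p)=k^{-1}\sum_ip_i^{-1/3}\omega(m_i)$. Let $\tilde p$ be the piecewise linear interpolant of $p$, and set

$$\hat p=1+(1-\lambda)\Big(\tilde p-\int\tilde p\Big),\qquad\lambda=k^{-1/2}.$$

Below, error terms refer to $k\to\infty$ and are uniform in $p$. For large $k$, the function $\hat p$ belongs to $\Theta$ and stays at least a constant multiple of $\lambda$ away from $\underline c$ and $\overline c$. By continuity, $\mathcal F(\hat p)=\mathcal F_k(p)+o(1)$. By concavity of $\omega$, $\mathcal F_k(p)\ge\mathcal F(p)-o(1)$. Hence $\sup\mathcal F_k\to\sup\mathcal F$.

For the upper bound, cover $\Theta$ by finitely many supremum norm balls of radius $L/(2k^2)$ with centers in $\Theta$. If $q$ is in the ball around $p$, its restriction to $Y_i$ lies in the product of $B_i(m_i)$ with a segment. For two such densities,

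$$|2\sqrt q-2\sqrt{\tilde q}|\le(p_i-2L/k)^{-1/2}|q-\tilde q|\quad\text{on }Y_i .$$

Now (F1), (F3) and (7) give $\limsup_tG_T(t)/a_t\le\sup\mathcal F_k+o(1)$.

For the lower bound, fix $p$ and choose any function from each $B_i((1-\lambda)m_i)$. Add constants so that these join into a continuous function $q$ of integral one. Then $q-\hat p$ has mean zero and oscillation $O(1/k)$. So $q\in\Theta$ for large $k$, and $q\le c_i$ on $Y_i$, where $c_i=p_i+O(\lambda)$ does not depend on the choices. Send $2\sqrt q$ to the list of the centered restrictions of $c_i^{-1/2}q$ to the $Y_i$. This map is 1-Lipschitz, and its image is $\prod_ic_i^{-1/2}B_i((1-\lambda)m_i)$. Thus $\liminf_tG_T(t)/a_t\ge\mathcal F_k(p)-o(1)$, and the formula follows.

Taking $x=(1-m)/2$ shows that $\omega(m)\le(1-m^2)^{1/3}$. Put $v=\int(p'/L)^2$. By the inequalities of Hölder and Wirtinger,

$$\mathcal F(p)^3\le(1-v)\int\frac1p=(1-v)\Big(1+\int\frac{(p-1)^2}p\Big)\le(1-v)\Big(1+\frac{L^2v}{\pi^2\min p}\Big).$$

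If $L\le3/2$, then $\min p\ge1/4$ and $L^2<\pi^2/4$. So $\mathcal F(p)\le1$, with equality for the uniform density.

Finally, since $R_n/n^{1/3}$ converges, the last claim follows from Theorem 3(a) with $\gamma=1/3$. □

So the worst case costs at least 19 percent more than the average case in this example. We have not determined the leading constant of $r_n$ for it.

**8. Appendix.**

Proof of Lemma 2: For $y\in Y$, let $u$ be the vector with entries $\log(p_\theta(y)/p_{\theta_0}(y))$, and let $v=2(e^{u/2}-1)$. Functions of vectors act entrywise, and $|u|\le\delta_0$. Write $\mathbb E_0$ for expectation over $y$ under $p_{\theta_0}$. Since $\mathbb E_0(e^u-1)=0$, the generators of $L^P$ and $L^G$ send $H$ to $\mathbb E_0a^P$ and $\mathbb E_0a^G$, where

$$a^P=H(z+u)-H(z)-\nabla H(z)\cdot(e^u-1),\qquad a^G=\tfrac12\big(\nabla^2H(z)[v,v]-\nabla H(z)\cdot v^2\big).$$

We show that, for small $\kappa$ and with an absolute implied constant,

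$$a^G\ge0,\qquad a^P=(1+O(\kappa))\,a^G\qquad\text{for all }z\text{ and }y.\tag{8}$$

This suffices. The derivative in $s$ of $\mathbb EH(z+L^P_s+L^G_{c(t-s)})$ is an average of $a^P-ca^G$. For small $\kappa$ it is nonpositive when $c=1+\eta$ and nonnegative when $c=1-\eta$. Differentiation is justified because $H$ and its derivatives grow at most exponentially.

First let $H=H_\pi$. Put $M=\sum_\theta\pi_\theta e^{z_\theta}$, and let $\langle\cdot\rangle$ and $\mathrm{Var}$ refer to the weights $\pi_\theta e^{z_\theta}/M$. Direct calculation gives

$$a^P=M\big(\langle ue^u\rangle-\langle e^u\rangle\log\langle e^u\rangle\big),\qquad a^G=\tfrac12M\,\mathrm{Var}(v).$$

Taylor's formula for $w\log w$ gives $a^P=\frac12M\,\mathrm{Var}(e^u)(1+O(\delta_0))$. Differences between entries of $e^u$ and of $v$ agree up to a factor $1+O(\delta_0)$, so (8) follows.

Now let $H=e^\Phi$. The gradient of $\Phi$ is the law of the leaf reached by moving from each cell $B\in\Pi_{j-1}$ to its child $B'$ with probability $e^{\beta_j(\Phi_{B'}-\Phi_B)}$. Let $\langle\cdot\rangle$ and $\mathrm{Var}$ refer to this law. Put $\Delta_j=\langle u\mid\Pi_j\rangle-\langle u\mid\Pi_{j-1}\rangle$, so that $\beta_j|\Delta_j|\le\kappa$. Denoting derivatives in the direction $u$ by primes, and averaging over the children of $B$, we have

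$$\begin{aligned}\Phi_B''&=\mathrm E\,\Phi_{B'}''+\beta_j\,\mathrm E(\Phi'_{B'}-\Phi'_B)^2,\\ \Phi_B'''&=\mathrm E\,\Phi'''_{B'}+3\beta_j\,\mathrm E(\Phi'_{B'}-\Phi'_B)\Phi''_{B'}+\beta_j^2\,\mathrm E(\Phi'_{B'}-\Phi'_B)^3 .\end{aligned}$$

Iterating,

$$\Phi''=Q(u):=\sum_j\beta_j\langle\Delta_j^2\rangle,\qquad\Phi'''=\sum_j\beta_j^2\langle\Delta_j^3\rangle+3\sum_{j<k}\beta_j\beta_k\langle\Delta_j\Delta_k^2\rangle .$$

With $q_j=(\beta_j\langle\Delta_j^2\rangle)^{1/2}$, the Cauchy–Schwarz inequality gives

$$|\Phi'''|\le\kappa\sum_jq_j^2+3\kappa\sum_{j<k}2^{-(k-j)/2}q_jq_k\le9\kappa\,\Phi''.$$

This holds at every base point, so $\Phi''$ changes by a factor at most $e^{9\kappa}$ between $z$ and $z+u$. Consequently

$$\Phi(z+u)-\Phi(z)=\langle u\rangle+\tfrac12Q(u)(1+O(\kappa)).$$

In the same way, $\log\langle e^u\rangle=\langle u\rangle+\frac12\mathrm{Var}(u)(1+O(\kappa))$. Both left sides lie in $[-\delta_0,\delta_0]$. Also $Q\ge2\,\mathrm{Var}$, because every $\beta_j\ge2$. Therefore

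$$a^P=H(z)\big(e^{\Phi(z+u)-\Phi(z)}-\langle e^u\rangle\big)=\tfrac12H(z)\,(Q-\mathrm{Var})(u)\,(1+O(\kappa)),$$

whereas $a^G=\frac12H(z)(Q-\mathrm{Var})(v)$. With $\beta_0=1$,

$$(Q-\mathrm{Var})(u)=\sum_j(\beta_j-\beta_{j-1})\big\langle\mathrm{Var}(u\mid\Pi_{j-1})\big\rangle .$$

This is a nonnegative combination of the squares $(u_\theta-u_{\theta'})^2$. Replacing $u$ by $v$ changes it by a factor $1+O(\delta_0)$, which proves (8). □

Proof of Lemma 6: For real $h$ put

$$\Psi_s(h)=\mathbb E\exp\sup_{f\in\Lambda_s([-1,1])}\big\{\sqrt2\langle f,Z\rangle-\|f\|^2+hf(s)\big\}.$$

We first find the exponential growth rate of $\Psi_s(h)$.

Divide $[0,s]$ into $M$ cells of length $\Delta$. On each cell, replace $f$ by its value at the right endpoint, and call the resulting expectation $\Psi^M_s(h)$. We have $\langle f,Z\rangle=\int f'B$ for the Brownian path $B(y)=\langle\mathbf 1_{[y,s]},Z\rangle$. The replacement changes $B(y)$ to $B(\Delta\lfloor y/\Delta\rfloor)$, so $\Psi^M_s(h)\to\Psi_s(h)$ by dominated convergence. In coordinates,

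$$\Psi_s^M(h)=\int_{\mathbb R^M}\max_{g\in[-1,1]^M}\varphi(y-Ug)\,e^{h\Delta\sum_ig_i}\,dy,\qquad U_{il}=\Delta\sqrt{2\Delta}\,\mathbf 1_{l\le i}.$$

Put $\xi=y-Ug$ and $b_i=h+\sqrt{2\Delta}\,(\xi_i+\cdots+\xi_M)$. The unique maximizer is characterized by $g_i=\operatorname{sign}b_i$ whenever $b_i\ne0$.

Split the integral according to the set $F=\{i:b_i=0\}$, of size $k$, and the signs off $F$. Use $(g_F,b_{F^c})$ as coordinates. The identity $U^\top y=U^\top Ug+\Delta(b-h)$ gives

$$\varphi(\xi)\,dy=\Delta^k\det\mathrm{Cov}(b_F)\;\chi(b)\,dg_F\,db_{F^c}.$$

Here $\chi$ and $\mathrm{Cov}$ are the density and covariance that $b$ has when $\xi$ is standard normal. In that case $b_M,b_{M-1},\ldots$ is a Gaussian walk started at $h$, with time step $\Delta$ and variance $2$ per unit time.

Let $\ell_1,\ldots,\ell_k$ be the successive waiting times for the indices in $F$. The determinant is $\prod_j2\ell_j$, and the density of $b_F$ at zero is $e^{-h^2/(4\ell_1)}\prod_j(4\pi\ell_j)^{-1/2}$. Each $g_i$ with $i\in F$ contributes the integral $2\sinh(h\Delta)/(h\Delta)$.

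Between two zeros that are $a$ steps apart, the walk is a bridge. By Sparre Andersen's theorem [20], its number of positive values is uniform on $\{0,\ldots,a-1\}$. The signs in between therefore contribute $\sinh(ha\Delta)/(a\sinh(h\Delta))$. Altogether, each gap of length $\ell$ after the first has weight $\Delta w(\ell)$, where

$$w(\ell)=2\sqrt{\frac\ell\pi}\;\frac{\sinh(h\ell)}{h\ell},$$

with the obvious reading at $h=0$.

Put $e_\pm(\ell)=e^{\pm|h|\ell}$ and $a_\pm(\ell)=2\sqrt{\ell/\pi}\,e^{-h^2/(4\ell)}e_\pm(\ell)$. The weight of the first gap lies between $\Delta a_-$ and $\Delta a_+$. The weight of the stretch after the last zero, or of the whole walk if $k=0$, lies between $e_-$ and $e_+$. For fixed $s$, the terms with $k$ zeros sum to at most $\text{const}^k/k!$, so the Riemann sums converge as $M\to\infty$. Hence $\Psi_s(h)$ lies between the two values

$$e_\pm(s)+\sum_{j\ge0}(a_\pm*w^{*j}*e_\pm)(s).\tag{9}$$

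For $\zeta>|h|$, put $P=\sqrt{\zeta-h}$ and $Q=\sqrt{\zeta+h}$. Then

$$\int_0^\infty e^{-\zeta\ell}w(\ell)\,d\ell=\frac2{PQ(P+Q)} .$$

This equals one at a unique $\zeta=\zeta(h)>|h|$, which is smooth in $h$. By the key renewal theorem [21, XI.1], both functions in (9) are asymptotic to positive multiples of $e^{\zeta(h)s}$. Thus $s^{-1}\log\Psi_s(h)\to\zeta(h)$.

We have $\zeta-hm=\frac12((1+m)P^2+(1-m)Q^2)$. Parametrizing the curve $PQ(P+Q)=2$ by $x=P/(P+Q)$ gives

$$\inf_h\{\zeta(h)-hm\}=\omega(m).$$

It remains to run the Gärtner–Ellis argument. Write $\Omega_s(I)=\exp G_{\Lambda_s(I)}(2)$, which is subadditive in $I$. For every $h$,

$$\Omega_s(I)\le\Psi_s(h)\exp\big(-s\min_{m\in I}hm\big).$$

Covering $I$ by finitely many short intervals, each with a nearly optimal $h$, gives $\limsup s^{-1}\log\Omega_s(I)\le\max_I\omega$.

For the converse, fix $m$ in the interior of $I$. Since $\zeta(h)>|h|$, the infimum for $\omega(m)$ is attained at some $h$, and there $\zeta'(h)=m$. For $m'\ne m$ this $h$ is not a critical point, so $\omega(m')+hm'<\zeta(h)$.

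Split the supremum in $\Psi_s(h)$ according to short intervals of values of $f(s)/s$. By the upper bound just proved, the values outside $(m-\epsilon,m+\epsilon)$ contribute an exponentially small fraction. For small $\epsilon$, therefore,

$$\liminf s^{-1}\log\Omega_s(I)\ge\zeta(h)-hm-|h|\epsilon=\omega(m)-|h|\epsilon .$$

Let $\epsilon\to0$ and use the continuity of $\omega$. □
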